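# Gaussian MAC with Action-Dependent State Information at Every Encoder: The Sum Capacity for Weak States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-user Gaussian multiple-access channel (MAC) with independent messages, in which every encoder has its own noncausal state information. In the first model, each encoder takes an action that affects its own state, observes that state, and then chooses its channel input. The state noises are independent. We find the sum capacity when each state noise has variance at most $1/(120K(K-1))$ times the input power of its encoder. The action powers and the receiver noise level are arbitrary. For two users, a signal-to-interference ratio of 24 dB suffices. Without actions, this gives the sum capacity of the doubly dirty MAC on an open set of finite interference powers. In the second model there are no actions, and the encoders observe one state of arbitrary variance through independent noises. We find the sum capacity when the users are symmetric and the observation noise satisfies the same bound. In both models Gaussian random binning is exactly optimal, so structured codes cannot increase the sum rate. The converse shows that a nearly optimal code allows the receiver to recover an auxiliary codeword of each encoder separately.

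## I. Introduction

Interference that is known in advance to a single transmitter can be removed at no cost in rate. Much less is understood when this knowledge is divided among several transmitters. Each of them can precode against the part that it sees, but the receiver then faces several precoding operations at once. With random binning, it decodes all of them and pays for each. With lattice codes, it may decode only their sum. A tight converse has to account for both possibilities.

In this paper, we consider this question for channels with actions. Dikstein, Permuter and Shamai [1] interpret an action as the input to a noisy public relay, whose output is monitored before transmission. They found the capacity region of a MAC in which one encoder knows both messages, takes the action and sees the state. They closed by asking what happens when the relay is observed through noise, and when the other encoder acts. We take up both extensions in the Gaussian case, with independent messages and with every encoder informed.

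Coding with noncausal state information goes back to Gel'fand and Pinsker [2], and the Gaussian case to Costa [3]. Weissman [4] introduced action-dependent states. His Gaussian problem was solved in [1] and independently by Choudhuri and Mitra [5]; it is equivalent to a problem of Somekh-Baruch, Shamai and Verdú [6]. For a MAC with independent messages, a state known exactly to all encoders costs nothing [7], [8]. The case of one informed encoder was studied by Kotagiri and Laneman [9], and its Gaussian sum capacity was found by Yang, Liang, Shamai and Poor [10]. Noisy observation by a single transmitter is treated in [11].

When two encoders know different states, the channel is called the doubly dirty MAC. Jafar [12] gave the binning inner bound, and Philosof and Zamir [13] showed that it can be strictly suboptimal. For strong Gaussian interference, Philosof, Zamir, Erez and Khisti [14] proved that lattice strategies are optimal at high signal-to-noise ratio and for sufficiently unequal powers. For arbitrary interference powers, Wang [15] determined the capacity region to within a constant number of bits. To our knowledge, the exact sum capacity has not been found on any open set of finite interference powers.

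We find it when the part of the state that is private to each encoder is weak relative to that encoder's power. It may still be arbitrarily strong relative to the noise. The main step is an upper bound on $I(M_1,\dots,M_K;Y^n)$ by a tangent plane of the Gaussian binning rate. A maximum entropy argument proves this bound up to an error, which depends on how well the receiver can estimate the individual auxiliary codewords. We then show that the slack in the same argument pays for the error. If the slack is small, each codeword is a good quantizer of its state, and a good quantizer of low rate can be decoded through any nearly Gaussian noise.

The maximum entropy step extends those in [1], [6] and [10]. Polyanskiy and Wu [16] used the near-Gaussianity of a good code's output to control its effect on another user. For noisy observations, we give the receiver a signal that makes the observations conditionally independent, as in Wagner, Tavildar and Viswanath [17]. We choose it to be useless for Gaussian codes, like the genie of Annapureddy and Veeravalli [18].

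Section II defines the two models, and Section III states the results. Sections IV and V prove achievability and the converse for action-dependent states. Section VI treats noisy observations, and Section VII concludes.

## II. Notation and Problem Definition

Logarithms are natural. Throughout, $K\ge2$, and a symbol without a user index denotes the whole collection, as in $M=(M_1,\dots,M_K)$. In the converse proofs, signals are blocks of length $n$. We then write
$$\langle A,B\rangle=\tfrac1nE[A^{T}B],\qquad \|A\|^2=\langle A,A\rangle ,$$
and we divide all entropies, mutual informations and divergences by $n$. For a block, $\mathcal N(\mu,c)$ is the Gaussian law with mean $\mu$ and covariance $cI_n$. The receiver noise is $Z\sim\mathcal N(0,N)$, with $N>0$.

*Private relays.* Encoder $k$ chooses an action $A_k$ and observes $S_k=A_k+W_k$, where $W_k\sim\mathcal N(0,Q_k)$. The output is
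$$Y=\sum_{k=1}^K(X_k+S_k)+Z. \tag{1}$$
We write $W_k=\sqrt{Q_k}\,G_k$ with $G_k\sim\mathcal N(0,1)$.

*One relay observed through noise.* There are no actions. Encoder $k$ observes $S_k=W+V_k$, where $W\sim\mathcal N(0,Q)$, $V_k\sim\mathcal N(0,\nu)$ and $Q,\nu>0$. The output is
$$Y=\sum_{k=1}^KX_k+W+Z. \tag{2}$$

In each model, the messages and the Gaussian sources just listed are mutually independent.

**Definition 1.** A code of length $n$ and rates $(R_1,\dots,R_K)$ has messages $M_k$ uniform on $\{1,\dots,\lceil e^{nR_k}\rceil\}$, channel encoders $X_k=X_k(M_k,S_k)$, and a decoder that estimates $M$ from $Y$. In model (1) it also has action encoders $A_k=A_k(M_k)$. The constraints are $\|X_k\|^2\le P_k$ and $\|A_k\|^2\le P_{A,k}$, where $P_k>0$ and $P_{A,k}\ge0$. In model (2), every $P_k$ equals $P$.

The sum capacity $C_{\rm sum}$ is the supremum of $\sum_kR_k$ over rates for which the average error probability can be made to vanish. The results are unchanged if the power constraints must hold surely, because the codes used for achievability exceed them with vanishing probability.

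## III. Capacity Results

### A. Sum capacity

An *operating point* is a collection of real numbers $(g_k,p_k,q_k,\gamma_k)_{k\le K}$ with $g_k,p_k\ge0$. Here $g_k$ is the received power that depends only on the message, and $p_k$ is the power used for binning. The amplitude of the state left after linear cancellation is $q_k$, and $\gamma_k$ is a precoding coefficient. Define
$$\lambda_k=1+\gamma_k^2p_k,\qquad \sigma_k=q_k-\gamma_kp_k,\qquad u_k=p_k+q_k^2,\qquad \ell_k=1+\gamma_kq_k,$$
$$N_k=N+\sum_{j\ne k}\frac{\sigma_j^2}{\lambda_j},\qquad v=N+\sum_k(g_k+u_k),$$
and
$$\mathsf R=\frac12\log\frac{v}{\big(N+\sum_k\sigma_k^2/\lambda_k\big)\prod_k\lambda_k}. \tag{3}$$
The point is *feasible* if, for each $k$, there is an $a_k\ge0$ with
$$g_k\le\big(\sqrt{P_{A,k}}+a_k\big)^2,\qquad a_k^2+p_k+\big(\sqrt{Q_k}-q_k\big)^2\le P_k. \tag{4}$$
Finally, let
$$\eta=\frac1{120K(K-1)}.$$

**Theorem 1.** *In model (1), suppose that $Q_k\le\eta P_k$ for every $k$. Then, for all $N>0$ and all action powers, $C_{\rm sum}$ is the maximum of $\mathsf R$ over the feasible operating points.*

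For model (2), put $Q_1=KQ+\nu$, $\beta=Q/Q_1$ and $N_0=N+\beta\nu$.

**Theorem 2.** *In the symmetric model (2), suppose that $\nu\le\eta P$. Then, for all $Q>0$ and $N>0$, $C_{\rm sum}$ is the maximum of*
$$\mathsf R_0(q,\gamma)=\frac12\log\frac{N_0+Kp+Kq^2Q_1}{N_0(1+\gamma^2pQ_1)+K(q-\gamma p)^2Q_1}-\frac{K-1}2\log(1+\gamma^2p\nu) \tag{5}$$
*over all real $q,\gamma$ for which $p=p(q)=P-(\beta-q)^2(Q+\nu)$ is nonnegative.*

Both converses follow from one inequality. Call an operating point *matched* if $q_k\ge0$ and $\gamma_k=q_k/(p_k+N_k)$ for all $k$. At such a point,
$$\sigma_k=\gamma_kN_k,\qquad \ell_k=\lambda_k+\gamma_k\sigma_k. \tag{6}$$
Call the point *weak* if
$$K(K-1)\,\max(v,4N)\sum_k\frac{\sigma_k^2}{N^2}\le\frac1{100}. \tag{7}$$

**Theorem 3.** *Fix a matched and weak operating point, and let $c_k=1/v+\gamma_k^2/\ell_k$. Let the finite-valued variables $M_k$, the blocks $G_k\sim\mathcal N(0,1)$ and the noise $Z$ be mutually independent. Let $T_k$ be any function of $(M_k,G_k)$ with finite second moment, and let $Y=\sum_kT_k+Z$. Put*
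$$\tilde g_k=\|E[T_k|M_k]-ET_k\|^2,\qquad \tilde u_k=\|T_k-E[T_k|M_k]\|^2,\qquad \tilde q_k=\langle T_k,G_k\rangle .$$
*Then, for every block length,*
$$I(M;Y)\le\mathsf R+\frac12\sum_k\Big[\frac{\tilde g_k-g_k}{v}+c_k(\tilde u_k-u_k)-2\gamma_k(\tilde q_k-q_k)\Big]. \tag{8}$$

The right side of (8) is the tangent plane of $\mathsf R$ in the variables $(g,u,q)$, with $\gamma$ held fixed. To see this, write the denominator in (3) as $\Phi_k\prod_{j\ne k}\lambda_j$, where
$$\Phi_k=(1+\gamma_k^2p_k)N_k+(q_k-\gamma_kp_k)^2,\qquad p_k=u_k-q_k^2. \tag{9}$$
At a matched point, $\Phi_k=N_k\ell_k$, $\partial\Phi_k/\partial u_k=-\gamma_k^2N_k$ and $\partial\Phi_k/\partial q_k=2\gamma_kN_k\ell_k$. Equation (9) also shows that, when $p_k>0$, the matched value of $\gamma_k$ is the only stationary point of $\mathsf R$ in $\gamma_k$, and is its maximizer.

**Lemma 4.** *Under the hypothesis of Theorem 1, the maximum of $\mathsf R$ over the feasible points is attained at a matched and weak point.*

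Lemma 4 is proved in the Appendix.

### B. Special cases

*Case 1: One user.* Setting $K=1$ in (3) and optimizing $\gamma$ gives
$$\frac12\log\Big(1+\frac pN\Big)+\frac12\log\Big(1+\frac g{p+q^2+N}\Big).$$
Its maximum under (4) is the point-to-point capacity found in [1] and [5].

*Case 2: No actions.* With $K=2$ and $P_{A,k}=0$, model (1) is the doubly dirty MAC. Theorem 1 gives its sum capacity whenever $Q_k\le P_k/240$. Some restriction on $Q_k$ is necessary, since lattice strategies outperform Gaussian binning under strong interference [14].

*Case 3: Private relays observed through noise.* Suppose that in model (1) encoder $k$ sees $S_k$ through independent Gaussian noise of variance $\nu_k>0$. Split $W_k$ into the encoder's estimate and the independent estimation error. Theorem 1 then applies with $Q_k$ replaced by $Q_k^2/(Q_k+\nu_k)$, and with $N$ increased by $\sum_kQ_k\nu_k/(Q_k+\nu_k)$.

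*Case 4: A strong common state.* As $Q\to\infty$, the sum capacity in Theorem 2 tends to
$$\max_{0\le\alpha\le1}\Big\{\frac12\log\frac{KP}{\alpha^2(N+\nu/K)+(1-\alpha)^2KP}-\frac{K-1}2\log\Big(1+\frac{\alpha^2\nu}{K^2P}\Big)\Big\}.$$
The first term is Costa's rate for pooled observations. The second is the cost of keeping the observations at separate encoders.

## IV. Proof of Achievability

We prove the direct part of Theorem 1 by Gel'fand–Pinsker coding at each encoder and successive decoding. The typicality and discretization arguments are standard [19], so we specify the distribution and evaluate the rates.

Take the point given by Lemma 4. Since $\mathsf R$ increases with $g_k$, we have $g_k=(\sqrt{P_{A,k}}+a_k)^2$. Let $J_k\sim\mathcal N(0,1)$ and $X_k'\sim\mathcal N(0,p_k)$ be independent scalars, and set
$$A_k=\sqrt{P_{A,k}}\,J_k,\qquad X_k=a_kJ_k+\big(q_k-\sqrt{Q_k}\big)G_k+X_k',\qquad U_k=X_k'+\gamma_kp_kG_k .$$

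*Code construction and encoding.* Each message of user $k$ is assigned one $J_k$-word and a bin of $U_k$-words of rate just above $I(U_k;G_k)=\frac12\log\lambda_k$. The encoder sends its action, recovers $W_k$, and selects a word in the bin that is jointly typical with it. If $\gamma_kp_k=0$, the bin has one word.

*Decoding.* The receiver decodes the pairs $(J_k,U_k)$ in the order $k=1,\dots,K$. Stage $k$ succeeds if
$$R_k+I(U_k;G_k)<I(J_k,U_k;Y|J^{k-1},U^{k-1}),\qquad I(U_k;G_k)<I(U_k;Y|J^{k},U^{k-1}).$$
The second condition is needed only when $p_k>0$.

By independence, both right sides are at least $I(U_k;Y)$. For $p_k>0$, the squared correlation coefficients of $U_k$ with $Y$ and with $G_k$ are $p_k\ell_k^2/(\lambda_kv)$ and $p_k\gamma_k^2/\lambda_k$. The first is larger, because (6) and (7) give $\gamma_k^2v<1\le\ell_k^2$. Thus the second condition holds, and the first allows a nonnegative $R_k$.

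The rate bounds add up to $I(J,U;Y)-\frac12\sum_k\log\lambda_k$. This equals $\mathsf R$, since $\operatorname{Var}Y=v$ and $\operatorname{Var}(Y|J,U)=N+\sum_k\sigma_k^2/\lambda_k$. ∎

## V. Proof of Converse

We first collect the tools and prove a decoding lemma for one encoder. We then prove Theorem 3 and deduce the converse of Theorem 1.

### A. Preliminaries

For a block $A$, an observation $F$, a function $\mu$ of $F$ and a number $c>0$, let
$$\mathcal D(A|F;\mu,c)=\frac12\log(2\pi c)+\frac{\|A-\mu\|^2}{2c}-h(A|F).$$
This is the average divergence of $P_{A|F}$ from $\mathcal N(\mu,c)$. It equals its value at $\mu=E[A|F]$ plus $\|E[A|F]-\mu\|^2/(2c)$. Hence
$$\|E[A|F]-\mu\|\le\sqrt{2c\,\mathcal D(A|F;\mu,c)}, \tag{10}$$
$$\sqrt{\mathcal D(A|F;\mu',c)}\le\sqrt{\mathcal D(A|F;\mu,c)}+\frac{\|\mu-\mu'\|}{\sqrt{2c}}. \tag{11}$$
Adding an observation $F'$, with $\mu$ unchanged, increases $\mathcal D$ by $I(A;F'|F)$.

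We use two published results.

*I-MMSE* [20]. If $\|U\|<\infty$ and $Z'\sim\mathcal N(0,1)$ is independent of $U$, then
$$\frac{d}{ds}I(U;\sqrt sU+Z')=\frac12\big\|U-E[U|\sqrt sU+Z']\big\|^2 .$$

*Gaussian hypercontractivity* [21], *in entropy form* [22]. Let $\mathsf Q_{GB}$ be the law of $n$ independent Gaussian pairs, each with correlation coefficient $r\in[0,1)$. For every law $P_{GB}$,
$$D(P_G\|\mathsf Q_G)+D(P_B\|\mathsf Q_B)\le(1+r)\,D(P_{GB}\|\mathsf Q_{GB}). \tag{12}$$

### B. A good quantizer of low rate is decodable

In the next lemma, $\Delta$ measures how far a noisy version of $U$ is from being an ideal quantizer of $G$.

**Lemma 5.** *Let $G\sim\mathcal N(0,1)$ be independent of a finite-valued $M$, and let $U$ be a function of $(M,G)$ with $\|U\|<\infty$. Let $v>0$, $\bar v=\max(v,4N)$, $\lambda\ge1$, $0\le\gamma\sqrt{\bar v}\le0.08$ and $0\le\sigma\le0.02\sqrt{\bar v}$. Let $O$ be $U$ plus independent $\mathcal N(0,2N)$ noise, and put*
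$$\hat U=E[U|M,O],\qquad m=\|U-\hat U\|^2,\qquad \Delta=\mathcal D\big(G|M,O;\gamma\hat U/\lambda,1/\lambda\big).$$
*Then $m\le16N\Delta$. Moreover, if $\Xi$ is independent of $(M,G,O)$ and $D=D(P_\Xi\|\mathcal N(0,v))<\infty$, then*
$$\big\|U-E[U|M,\,U+\sigma G+\Xi]\big\|\le\sqrt{\bar v}\,\big(3.5\sqrt\Delta+2.4\sqrt D\big). \tag{13}$$

*Proof.* Consider more generally $\tilde Y=U+\sigma'G+\Xi$, where $\sigma'\ge0$, $\Xi$ is independent of $(M,G,O)$, and $D=D(P_\Xi\|\mathcal N(0,t))$ for some $t>0$.

Draw $O'$ from $P_{O|M,\tilde Y}$, conditionally independently of all other variables. Let $\hat U'$ be the same function of $(M,O')$ as $\hat U$ is of $(M,O)$. Define
$$\bar U=E[\hat U|M,\tilde Y],\qquad z=\|\hat U-\bar U\|,\qquad \phi=\sqrt\Delta+\gamma z,\qquad H=I(G;O|M)-I(O;O'|M).$$
These quantities are finite, and $\|\hat U-\hat U'\|=\sqrt2\,z$.

We first bound $H$. Draw $G'$ from $P_{G|M,O}$, conditionally independently of all other variables. Then
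$$H\overset{(a)}\le h(G'|M,O')-h(G'|M,O,O')\overset{(b)}\le\mathcal D\big(G'|M,O,O';\gamma\hat U'/\lambda,1/\lambda\big)\overset{(c)}\le\phi^2, \tag{14}$$
where

- (a) holds because $I(O;O'|M)\ge I(G';O'|M)$ and $h(G'|M,O,O')=h(G|M,O)$;
- (b) holds because $h(G'|M,O')$ is at most the Gaussian cross-entropy;
- (c) is (11), since the divergence with mean $\gamma\hat U/\lambda$ equals $\Delta$.

Data processing gives $I(O;O'|M)\le I(O;\tilde Y|M)\le I(O;G|M)$. Also, $(M,O',\tilde Y)$ has the law of $(M,O,\tilde Y)$. Therefore
$$I(G;O|M,\tilde Y)=I(G;O|M)-I(\tilde Y;O|M)\le H, \tag{15}$$
$$I(G,\Xi;O'|M,O)=I(\tilde Y;O'|M)-I(O;O'|M)\le H. \tag{16}$$

Let $w=\Xi+\sigma'(G-\gamma\hat U/\lambda)$. By (16), given $(M,O,O')$, the divergences of $\Xi$ and $G$ from their Gaussian references are at most $D+H$ and $\Delta+H$. Hence (10) and (14) give
$$\sqrt2\,\|E[w|M,O,O']\|\le2\sqrt{t(D+H)}+2\sigma'\sqrt{\Delta+H}\le\omega,\qquad \omega:=2\sqrt{tD}+(2\sqrt t+3\sigma')\phi .$$

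Now $\tilde Y=(1+\sigma'\gamma/\lambda)\hat U+(U-\hat U)+w$. We take the inner product of this identity with $\hat U-\hat U'$. By the construction of $O'$,
$$\langle\tilde Y,\hat U-\hat U'\rangle=0,\qquad \langle\hat U,\hat U-\hat U'\rangle=z^2,\qquad \langle U-\hat U,\hat U-\hat U'\rangle=\langle U-\hat U,\hat U-\bar U\rangle=:\chi .$$
Since $|\langle w,\hat U-\hat U'\rangle|\le\omega z$, we obtain $z^2+\chi\le\omega z$. Together with $|\chi|\le\sqrt m\,z$, this yields
$$z\le\sqrt m+\omega,\qquad \|U-\bar U\|^2=m+2\chi+z^2\le m+2\omega z-z^2\le m+\omega^2. \tag{17}$$

*The bound on $m$.* Take $\sigma'=0$, $t=4N$ and $\Xi\sim\mathcal N(0,4N)$. Then $D=0$ and $\omega=4\sqrt N\phi$. The estimation error decreases with the signal-to-noise ratio, so I-MMSE and (15) give
$$\frac m2\Big(\frac1{2N}-\frac1{4N}\Big)\le I(G;O|M)-I(G;\tilde Y|M)\le I(G;O|M,\tilde Y)\le\phi^2 .$$
Thus $m\le8N\phi^2$, and (17) gives $z\le6.83\sqrt N\phi$. Since $\gamma\sqrt N\le0.04$, we have $\phi\le\sqrt\Delta+0.274\phi$. Hence $\phi^2\le2\Delta$ and $m\le16N\Delta$.

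*The bound (13).* Take $\sigma'=\sigma$ and $t=v$. Now $\sqrt m\le2\sqrt{\bar v\Delta}$ and $\omega\le\sqrt{\bar v}(2\sqrt D+2.06\phi)$. By (17),
$$\phi\le\sqrt\Delta+0.08\big(2\sqrt\Delta+2\sqrt D+2.06\phi\big).$$
Hence $\phi\le1.39\sqrt\Delta+0.192\sqrt D$, and so $\omega\le\sqrt{\bar v}(2.87\sqrt\Delta+2.4\sqrt D)$. Since $2^2+2.87^2<3.5^2$, the second bound in (17) proves (13). ∎

### C. Proof of Theorem 3

We may assume that $ET_k=0$. Define $\mu_k=E[T_k|M_k]$ and
$$U_k=T_k-\mu_k-\sigma_kG_k,\qquad Y^\circ=Y-\sum_k\mu_k=\sum_kU_k+\sum_k\sigma_kG_k+Z .$$
The block $U_k$ plays the role of an auxiliary codeword for the given encoder. Let
$$\tilde U_k=E[U_k|M,Y],\qquad e_k=U_k-\tilde U_k,\qquad D=D(P_Y\|\mathcal N(0,v)).$$
Put $\kappa=\sqrt{K(K-1)}$, $\tau=(\sum_k\sigma_k^2)^{1/2}/N$, $\bar v=\max(v,4N)$ and
$$y=\kappa\tau\max_k\|e_k\| .$$

Condition (7) states that $\kappa\tau\sqrt{\bar v}\le0.1$. Consequently $\tau\sqrt{\bar v}\le0.08$ and $\tau\sqrt N\le0.04$. Since $\gamma_k\le\sigma_k/N\le\tau$ and $N\le\bar v/4$, Lemma 5 applies to each $(M_k,G_k,U_k)$ with parameters $(\lambda_k,\gamma_k,\sigma_k)$. Denote its quantities by $\hat U_k$, $m_k$ and $\Delta_k$.

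**Step 1: A maximum entropy bound with its slack.** Let $\sigma=(\sigma_1,\dots,\sigma_K)^T$, and let $\mathbf 1_k$ be the $k$th unit vector. Define
$$\Lambda=\operatorname{diag}(\lambda_k)+\sigma\sigma^T/N,\qquad b_k=\gamma_k\mathbf 1_k-\sigma/N .$$
These act on the user index. With $s=\sum_k\sigma_k^2/\lambda_k$, equation (6) gives $\lambda_k(N+s)=N_k\ell_k$. The rank-one inversion formula then gives
$$\det\Lambda=\Big(1+\frac sN\Big)\prod_k\lambda_k,\qquad(\Lambda^{-1})_{kk}=\frac1{\ell_k},\qquad(\Lambda^{-1}\sigma)_k=\frac{N\gamma_k}{\ell_k},\qquad\sigma^T\Lambda^{-1}\sigma=\frac{Ns}{N+s}.$$
It follows that
$$(\Lambda^{-1}b_k)_k=0,\qquad b_k^T\Lambda^{-1}b_k=\frac1N-\frac1{N_k}\le\sum_{j\ne k}\frac{\sigma_j^2}{N^2}. \tag{18}$$

Define
$$\theta_k=\gamma_kU_k+\frac{\sigma_k}N\Big(Y^\circ-\sum_jU_j\Big).$$
Let $\tilde\theta$ be the same expression with $\tilde U$ in place of $U$, so that $\theta-\tilde\theta=\sum_kb_ke_k$. As a reference law for $G$ given $(M,Y)$, take the Gaussian law with mean $\Lambda^{-1}\tilde\theta$ and covariance $\Lambda^{-1}\otimes I_n$. Let $\delta$ be the average divergence of $P_{G|M,Y}$ from it.

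Write $\breve G=G-\Lambda^{-1}\tilde\theta$ and $\|A\|_\Lambda^2=\sum_{j,k}\Lambda_{jk}\langle A_j,A_k\rangle$. By the definition of $\delta$,
$$I(G;Y|M)=\tfrac12\log\det\Lambda+\tfrac12\big(K-\|\breve G\|_\Lambda^2\big)+\delta. \tag{19}$$
Since $G-\Lambda^{-1}\theta=\breve G-\Lambda^{-1}\sum_kb_ke_k$, expanding the square gives
$$\|\breve G\|_\Lambda^2\le\|G-\Lambda^{-1}\theta\|_\Lambda^2+2\sum_k\langle e_k,b_k^T\breve G\rangle. \tag{20}$$

We evaluate the first term. We have $(\Lambda G-\theta)_k=\lambda_kG_k-\gamma_kU_k-\sigma_kZ/N$. The blocks $\lambda_kG_k-\gamma_kU_k$ and $Z$ are independent and centered. The Gram matrix of $\Lambda G-\theta$ is therefore $\Lambda+\operatorname{diag}(\|\lambda_kG_k-\gamma_kU_k\|^2-\lambda_k)$.

Moreover, $\lambda_kG_k-\gamma_kU_k=\ell_kG_k-\gamma_k(T_k-\mu_k)$ and $\lambda_k=\ell_k^2-2\ell_k\gamma_kq_k+\gamma_k^2u_k$. Hence
$$\|G-\Lambda^{-1}\theta\|_\Lambda^2=K+L,\qquad L:=\sum_k\Big[\frac{\gamma_k^2}{\ell_k}(\tilde u_k-u_k)-2\gamma_k(\tilde q_k-q_k)\Big]. \tag{21}$$

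We now bound the second term in (20). By (18), under the reference law $b_k^T\breve G$ is independent of $G_k$ and has variance $1/N-1/N_k$. Data processing, the chain rule for divergence and (10) give
$$\|E[b_k^T\breve G|M,Y,G_k]\|^2\le2\delta\,(1/N-1/N_k).$$
The error $e_k$ is a function of $(M,Y,G_k)$. Also, (18) and the Cauchy–Schwarz inequality give $\sum_k(1/N-1/N_k)^{1/2}\le\kappa\tau$. Therefore
$$\sum_k\langle e_k,b_k^T\breve G\rangle\le\sqrt{2\delta}\,y. \tag{22}$$

Finally, $I(M;Y)=h(Y)-h(Z)-I(G;Y|M)$, and
$$h(Y)-h(Z)=\frac12\log\frac vN+\frac1{2v}\sum_k(\tilde g_k+\tilde u_k-g_k-u_k)-D .$$
Combining this with (19)–(22), we obtain
$$I(M;Y)\le\big[\text{right side of (8)}\big]+\sqrt{2\delta}\,y-\delta-D. \tag{23}$$
It remains to show that $\sqrt{2\delta}\,y\le\delta+D$.

**Step 2: Small slack makes each $U_k$ a good quantizer.** We claim that
$$\sqrt{\Delta_k}\le1.2\big(\sqrt\delta+y/\sqrt2\big). \tag{24}$$

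Fix $k$, and let $Y_k=U_k+\sigma_kG_k+Z$. Introduce $Y'=\sigma_kG_k+Z'$, with an independent $Z'\sim\mathcal N(0,N)$, and put
$$O=Y_k-Y'=U_k+(Z-Z'),\qquad B=Y_k+Y'=U_k+2\sigma_kG_k+(Z+Z').$$
The two noises in parentheses are independent and have law $\mathcal N(0,2N)$. We use this $O$ to define $\hat U_k$.

Condition both the true law and the reference law of Step 1 on $(G_j)_{j\ne k}$, and then on $Y'$. The channel from $G_k$ to $Y'$ is the same under both laws. By the chain rule, the conditional divergence of $G_k$ is at most $\delta$. Its reference law is now Gaussian, with variance $1/\lambda'$, where $\lambda'=\lambda_k+2\sigma_k^2/N\ge1$, and with mean
$$\frac1{\lambda'}\Big[\gamma_k\tilde U_k+\frac{\sigma_k}N\Big(B-\tilde U_k+\sum_{j\ne k}e_j\Big)\Big].$$
We replace this mean by
$$\mu'=\frac1{\lambda'}\Big[\gamma_k\hat U_k+\frac{\sigma_k}N(B-\hat U_k)\Big].$$

The two square brackets differ by
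$$\frac{\sigma_k}N\sum_{j\ne k}e_j+\Big(\frac{\sigma_k}N-\gamma_k\Big)(\hat U_k-\tilde U_k).$$
Here $0\le\sigma_k/N-\gamma_k\le\tau^3N\le0.0016\tau$, and $\|\hat U_k-\tilde U_k\|\le\|e_k\|+4\sqrt{N\Delta_k}$ by Lemma 5. Since $K-1+0.0016\le\kappa$, the difference has norm at most $y+0.0003\sqrt{\Delta_k}$.

The new mean is a function of $(M_k,O,B)$. We apply (11) and then discard the other observations. For $\delta'=\mathcal D(G_k|M_k,O,B;\mu',1/\lambda')$, this gives
$$\sqrt{\delta'}\le\sqrt\delta+y/\sqrt2+0.0003\sqrt{\Delta_k}. \tag{25}$$

Given $(M_k,O)$, let $\mathsf Q$ be the law under which $G_k\sim\mathcal N(\gamma_k\hat U_k/\lambda_k,1/\lambda_k)$ and $B$ is $\hat U_k+2\sigma_kG_k$ plus independent $\mathcal N(0,2N)$ noise. Under $\mathsf Q$, the law of $G_k$ given $B$ is $\mathcal N(\mu',1/\lambda')$. The correlation coefficient satisfies $r\le\sqrt2\,\tau\sqrt N\le0.0566$.

The chain rule gives the following average divergences of the true conditional law from $\mathsf Q$:

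- $\Delta_k$ for $G_k$;
- $\Delta_k+m_k/(4N)$ for the pair $(G_k,B)$;
- $\Delta_k+m_k/(4N)-\delta'$ for $B$.

By (12) and Lemma 5,
$$\Delta_k-\delta'\le r\Big(\Delta_k+\frac{m_k}{4N}\Big)\le5r\Delta_k\le0.283\,\Delta_k .$$
Thus $\sqrt{\delta'}\ge0.846\sqrt{\Delta_k}$, and (25) implies (24).

**Step 3: The receiver recovers each $U_k$.** Let $T_k^*$ be a copy of $T_k$, independent of everything else. From $(M,Y,T_k^*)$ we can form
$$Y-\mu_k+T_k^*=U_k+\sigma_kG_k+\Xi,\qquad \Xi=T_k^*+\sum_{j\ne k}T_j+Z .$$
Because the messages and states of different users are independent, $\Xi$ is independent of $(M_k,G_k)$ and has the law of $Y$. Its divergence from $\mathcal N(0,v)$ is therefore $D$. Knowledge of $T_k^*$ does not improve the estimate of $U_k$ from $(M,Y)$. Hence (13) gives
$$\|e_k\|\le\sqrt{\bar v}\,\big(3.5\sqrt{\Delta_k}+2.4\sqrt D\big).$$

Multiply by $\kappa\tau$, maximize over $k$, and use (24):
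$$y\le0.42\sqrt\delta+0.297\,y+0.24\sqrt D .$$
Thus $y\le0.6\sqrt\delta+0.35\sqrt D$, and
$$\sqrt{2\delta}\,y\le0.85\,\delta+0.5\sqrt{\delta D}\le0.85\,\delta+\delta/16+D\le\delta+D .$$
By (23), Theorem 3 follows. ∎

### D. Converse of Theorem 1

Given a code, put $T_k=A_k+W_k+X_k$ and $\tilde a_k=\|E[X_k|M_k]\|$. Then $\tilde g_k\le(\sqrt{P_{A,k}}+\tilde a_k)^2$ and $\tilde u_k\ge\tilde q_k^2$. Also,
$$\tilde a_k^2+\tilde u_k-2\sqrt{Q_k}\,\tilde q_k+Q_k=\|X_k\|^2\le P_k .$$
So $(\tilde g,\tilde u,\tilde q)$ satisfies (4), with $p_k=\tilde u_k-\tilde q_k^2$.

The feasible set is convex in $(g,u,q)$, because its constraints are convex in $(a_k^2,g_k,u_k,q_k)$. Apply Theorem 3 at the maximizer from Lemma 4. The second term in (8) is the derivative of $\mathsf R$ at that maximizer in a feasible direction, so it is nonpositive. Thus $I(M;Y)\le\max\mathsf R$, and Fano's inequality completes the proof. ∎

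## VI. One Relay Observed Through Noise

In this section we prove Theorem 2. Write $S_\Sigma=\sum_kS_k$. Since $E[W|S]=\beta S_\Sigma$ and $\operatorname{Var}(W|S)=\beta\nu$, model (2) becomes
$$Y=\sum_kX_k+\beta S_\Sigma+Z_0,$$
where $Z_0\sim\mathcal N(0,N_0)$ is independent of $S$.

Consider the scalar Gaussian scheme
$$X_k=X_k'+(q-\beta)S_k,\qquad U_k=X_k'+\gamma pS_k, \tag{26}$$
with independent $X_k'\sim\mathcal N(0,p(q))$. The covariance of $S$ has the eigenvalue $Q_1$ once and the eigenvalue $\nu$ with multiplicity $K-1$. Diagonalizing it gives
$$\mathsf R_0(q,\gamma)=I(U;Y)-I(U;S).$$

### A. The optimal parameters

Put $v_0=N_0+KP$. If $p=0$, then $\mathsf R_0=0$. If $p>0$, the first term of (5) is largest at $\gamma^*=Kq/(N_0+Kp)$, where it equals $\frac12\log(1+Kp/N_0)$. Moving $\gamma$ to the nearest point between $0$ and $\gamma^*$ decreases neither term. The maximum is therefore attained. Fix a maximizer $(q,\gamma)$.

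Comparison with the choice $q=\beta$, $\gamma=\gamma^*$, together with $K\beta\le1$, gives
$$\log\frac{N_0+Kp}{N_0}\ge2\mathsf R_0(q,\gamma)\ge\log\frac{v_0}{N_0}-\frac{(K-1)P\nu}{v_0^2}>0 .$$
The last inequality uses $\log(v_0/N_0)\ge KP/v_0$. Hence $p>0$ and $N_0+Kp\ge(1-\eta)v_0$.

To locate $q$, write $\gamma p=\alpha q$. Then
$$2\mathsf R_0=\log\frac{N_0+Kp+Kq^2Q_1}{N_0+q^2Q_1\big(\alpha^2N_0/p+K(1-\alpha)^2\big)}-(K-1)\log\Big(1+\frac{\alpha^2q^2\nu}p\Big).$$
For fixed $\alpha$, this increases strictly in $p$. It does not increase in $q^2$, since $\alpha^2N_0/p+K(1-\alpha)^2\ge KN_0/(N_0+Kp)$. Thus $0\le q\le\beta$. The value $q=0$ is excluded because $p'(0)>0$.

Define
$$\sigma=q-\gamma p,\qquad\lambda=1+\gamma^2p\nu,\qquad\psi=\frac{(K-1)\gamma\nu}\lambda,\qquad\Lambda_0=\frac1{Q_1}+\gamma^2p+\frac{K\sigma^2}{N_0}.$$
Stationarity of (5) in $\gamma$ reads
$$K\sigma/N_0-\gamma=\psi\Lambda_0. \tag{27}$$
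This excludes $\gamma=0$. Since $\gamma\le\gamma^*$, we conclude that
$$0\le\sigma\le q\le\frac1K,\qquad 0<\gamma\le\frac1{N_0+Kp}\le\frac1{(1-\eta)v_0},\qquad\psi\sigma\le\gamma\nu\le\eta. \tag{28}$$

### B. Converse

Let $d=1/\psi-\sigma$ and $x=\beta N_0/(\nu d^2)$. By (28),
$$0<x\le\frac{K\nu N_0}{(1-\eta)^4v_0^2}\le\frac\eta{4(1-\eta)^4}\le\eta .$$
We give the receiver the signal
$$\Gamma=Z_0-dS_\Sigma+\zeta,$$
where $\zeta\sim\mathcal N(0,N_0/x-N_0)$ is independent of everything else.

*Given $\Gamma$, the observations are independent.* The precision matrix of $S$ is $(I-\beta\mathbf 1\mathbf 1^T)/\nu$, where $\mathbf 1$ is the all-ones vector. Observing $\Gamma$ adds $(xd^2/N_0)\mathbf 1\mathbf 1^T=(\beta/\nu)\mathbf 1\mathbf 1^T$ to it. Therefore
$$S_k=E[S_k|\Gamma]+\sqrt\nu\,G_k,\qquad Y=\sum_kX_k+(\beta+xd)S_\Sigma+x\Gamma+Z''. \tag{29}$$
Here the $G_k\sim\mathcal N(0,1)$, the noise $Z''\sim\mathcal N(0,N'')$ and $\Gamma$ are mutually independent, and $N''=(1-x)N_0$.

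*The signal $\Gamma$ does not help the optimal Gaussian scheme.* Under (26), $\Gamma=Y-\sum_kU_k-S_\Sigma/\psi+\zeta$, and
$$E[S_\Sigma|U,Y]=\frac1{\Lambda_0}\Big[\gamma\sum_kU_k+\frac{K\sigma}{N_0}\Big(Y-\sum_kU_k\Big)\Big].$$
By (27), the coefficient of $\sum_kU_k$ in this expression is $-\psi$. So $E[\Gamma|U,Y]$ depends only on $Y$, and $I(U;\Gamma|Y)=0$.

Keep $\Gamma$ fixed, and vary the parameters $(q,\gamma)$ of (26). Since $U-S-\Gamma$ is a Markov chain,
$$I(U;Y|\Gamma)-I(U;S|\Gamma)=\mathsf R_0(q,\gamma)+I(U;\Gamma|Y). \tag{30}$$
By (29), the left side is the function $\mathsf R$ in (3), with noise variance $N''$, at the operating point
$$g_k=0,\qquad p_k=p(q),\qquad q_k=\sqrt\nu\,(q+xd),\qquad\gamma_k=\sqrt\nu\,\gamma. \tag{31}$$

Both terms on the right of (30) are stationary at our maximizer, the second because it attains its minimum value zero. The left side therefore equals $\max\mathsf R_0$ there, and is stationary in $q$ and $\gamma$. By symmetry, each partial derivative $\partial\mathsf R/\partial\gamma_k$ vanishes. Thus the point (31) is matched.

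*The point (31) is weak.* Since $\nu/Q_1=1-K\beta$, equation (27) and the definition of $x$ give
$$\sigma(1-\psi\sigma)=N_0\gamma\Big(1-\frac{(K-1)\beta}\lambda\Big),\qquad xd\,(1-\psi\sigma)=N_0\gamma\,\frac{(K-1)\beta}\lambda .$$
Hence $\sigma_k=\sqrt\nu(\sigma+xd)=\sqrt\nu\,N_0\gamma/(1-\psi\sigma)$. By (28),
$$\frac{\sigma_k}{N''}\le\frac{\sqrt\nu}{(1-\eta)^3v_0},\qquad q_k\le\frac{\sqrt\nu}{1-\eta},\qquad v=N''+Kp+Kq_k^2\le(1+2\eta)v_0 .$$
Since $KP\max(v_0,4N_0)\le v_0^2$, we obtain
$$\max(v,4N'')\sum_k\frac{\sigma_k^2}{N''^2}\le\frac{\eta(1+2\eta)}{(1-\eta)^6}\le1.2\,\eta,$$
which is (7).

*The bound for an arbitrary code.* For each $k$, choose $q^{(k)}$ so that $X_k=(q^{(k)}-\beta)S_k+X_k^\perp$ with $\langle X_k^\perp,S_k\rangle=0$. Then $\|X_k^\perp\|^2\le p(q^{(k)})$. Also $\langle X_k^\perp,G_k\rangle=0$, because $E[G_k|M_k,S_k]$ is a multiple of $S_k$.

Put $T_k=X_k+(\beta+xd)\sqrt\nu\,G_k$. Given $\Gamma$, this is a function of $(M_k,G_k)$. Up to additive functions of $\Gamma$,
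$$Y=\sum_kT_k+Z'',\qquad T_k=X_k^\perp+\sqrt\nu\,(q^{(k)}+xd)G_k .$$
Averaged over $\Gamma$, the moments in Theorem 3 therefore satisfy
$$\tilde q_k=\sqrt\nu\,(q^{(k)}+xd),\qquad\tilde g_k+\tilde u_k\le p(q^{(k)})+\nu(q^{(k)}+xd)^2 .$$

Let $c\ge1/v$ be the common value of the $c_k$, and define
$$f(t)=c\big[p(t)+\nu(t+xd)^2\big]-2\nu\gamma(t+xd).$$
The messages are independent of $\Gamma$. Applying Theorem 3 for each value of $\Gamma$ and averaging gives
$$I(M;Y)\le I(M;Y|\Gamma)\le\max\mathsf R_0+\frac12\sum_k\big[f(q^{(k)})-f(q)\big].$$

The function $f$ is concave, since $f''=-2cQ$. By the tangent property of (8), $Kf'(q)/2$ is the derivative of (30) in $q$, which is zero. Every term in the sum is thus nonpositive. Fano's inequality completes the converse.

### C. Direct part

Use (26) at the maximizer, with binning at each encoder and successive decoding. By the covering, Markov and packing lemmas [19], user $k$ achieves every rate below
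$$I(U_k;Y,U^{k-1})-I(U_k;S_k),$$
provided that all these numbers are positive. Their sum is $h(U|S)-h(U|Y)=\mathsf R_0$.

For positivity, it suffices to show that $\operatorname{Var}(U_k|Y)<p=\operatorname{Var}(U_k|S_k)$. With $\alpha=\gamma p/q\le Kp/(N_0+Kp)$,
$$U_k-\frac\alpha KY=X_k'-\frac\alpha K\Big(\sum_jX_j'+Z_0\Big)+\gamma p\Big(S_k-\frac{S_\Sigma}K\Big).$$
By (28), its variance is at most
$$p-\alpha p/K+\gamma^2p^2\nu\le p-\gamma p^2(1-\gamma\nu)<p .$$
This proves Theorem 2. ∎

## VII. Conclusions

We found the sum capacity of two Gaussian MACs in which the messages are independent and the encoders hold different state information. The first has independent, weak, action-dependent states. The second has symmetric users that observe one state of arbitrary strength through weak noise. In both, Gaussian random binning is optimal at every receiver noise level. The converse explains why: a nearly optimal code reveals each auxiliary codeword to the receiver, so nothing is saved by aligning the codewords.

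We have not optimized the constant $\eta$ or its dependence on $K$. The interference level at which structured codes first improve on binning remains to be found. Our results also leave open the rest of the capacity region, and the model of Theorem 2 with unequal users.

## Appendix: Proof of Lemma 4

By (9), replacing $\gamma_k$ by $q_k/(p_k+N_k)$ does not decrease $\mathsf R$. We may therefore restrict $\gamma$ to a compact box, and the maximum is attained. Changing the signs of $(q_k,\gamma_k)$ if necessary, we take $q_k\ge0$.

If $p_k>0$, then $\gamma_k$ has its matched value. If $p_k=0$, then $\lambda_k$ and $\sigma_k$ do not depend on $\gamma_k$, and we assign it that value. The maximizer is thus matched, and $0\le\sigma_k\le q_k$.

*A bound on $\gamma_k$.* As in Section V-D, the maximizer also maximizes its tangent plane over the feasible set. Fix $k$ and omit it, except in $N_k$. Then $(a,p,q)$ maximizes
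$$\frac{(\sqrt{P_A}+a)^2}v+c(p+q^2)-2\gamma q$$
subject to $a,p\ge0$ and $a^2+p+(\sqrt Q-q)^2\le P$. These constraints are convex and strictly feasible. The Karush–Kuhn–Tucker conditions therefore give a multiplier $\xi\ge c>0$ for the power constraint, with
$$\xi=c\ \text{ if }p>0,\qquad\xi v=1+\sqrt{P_A}/a\ \text{ if }a>0,\qquad\gamma=cq+\xi(\sqrt Q-q).$$

The last equation implies $\gamma\le\xi\sqrt Q$. It also implies $q\le\sqrt Q$, because
$$\gamma-cq=\frac q{p+q^2+N_k}-\frac qv\ge0 .$$
The power constraint is active, so $a^2+p\ge P-Q$. There are two cases.

- If $a^2\ge0.9P$, then $\xi v\le(\sqrt P+\sqrt{P_A})/\sqrt{0.9P}$.
- Otherwise $p>0.1P-Q\ge23Q$, and so $\gamma\sqrt Q\le Q/p\le1/23$. Then $\xi=c\le1/v+\gamma^2\le1/v+\xi/23$. Hence $\xi v\le23/22<1/\sqrt{0.9}$, and the same bound holds.

With $P_\Sigma=\sum_k(\sqrt{P_k}+\sqrt{P_{A,k}})^2$, it follows that
$$\sum_k\gamma_k^2\le\frac{\eta P_\Sigma}{0.9\,v^2}. \tag{32}$$

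*Bounds on $v$ and $N_k$.* Complete cancellation, with $p_k=q_k=0$ and $a_k^2=P_k-Q_k$, is feasible. Comparing the maximizer with it gives
$$\frac v{N_k}\ge e^{2\mathsf R}\ge\frac{N+(1-\eta)P_\Sigma}N .$$
On the other hand, $q_k^2\le Q_k$ gives $v\le N+(1+\eta)P_\Sigma$. Hence
$$v\ge N+(1-\eta)P_\Sigma,\qquad\frac{N_k}N\le\frac{1+\eta}{1-\eta}.$$

The first bound implies $(1-\eta)P_\Sigma\max(v,4N)\le v^2$. Using $\sigma_k=\gamma_kN_k$, (32) and $\eta\le1/240$, we obtain
$$\max(v,4N)\sum_k\frac{\sigma_k^2}{N^2}\le\frac{\eta(1+\eta)^2}{0.9(1-\eta)^3}\le1.2\,\eta=\frac1{100K(K-1)} .$$
This is (7). ∎

## References

[1] L. Dikstein, H. H. Permuter and S. Shamai, "MAC with action-dependent state information at one encoder," arXiv:1212.4626, 2012.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

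[4] T. Weissman, "Capacity of channels with action-dependent states," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] C. Choudhuri and U. Mitra, "How useful is adaptive action?" *Proc. IEEE GLOBECOM*, 2012.

[6] A. Somekh-Baruch, S. Shamai and S. Verdú, "Cooperative multiple-access encoding with states available at one transmitter," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] S. I. Gel'fand and M. S. Pinsker, "On Gaussian channels with random parameters," *Proc. Int. Symp. Inf. Theory*, Tashkent, 1984.

[8] Y.-H. Kim, A. Sutivong and S. Sigurjónsson, "Multiple user writing on dirty paper," *Proc. IEEE ISIT*, 2004.

[9] S. P. Kotagiri and J. N. Laneman, "Multiaccess channels with state known to some encoders and independent messages," *EURASIP J. Wireless Commun. Netw.*, 2008.

[10] W. Yang, Y. Liang, S. Shamai and H. V. Poor, "State-dependent Gaussian multiple access channels: New outer bounds and capacity results," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

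[11] Y. Peng and D. Rajan, "Noisy DPC and application to a cognitive channel," arXiv:0901.2934, 2009.

[12] S. A. Jafar, "Capacity with causal and noncausal side information: A unified view," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] T. Philosof and R. Zamir, "On the loss of single-letter characterization: The dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] T. Philosof, R. Zamir, U. Erez and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] I-H. Wang, "Distributed interference cancellation in multiple access channels," arXiv:1011.3588, 2010.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] A. B. Wagner, S. Tavildar and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

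[18] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[21] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[22] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.
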